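# The prior probability of fine-tuning: bounds for Bell correlations that do not depend on the causal structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood and Spekkens showed that, in each classical causal structure, the parameters that give nonsignalling Bell violations have measure zero. This leaves open whether a large enough hidden mechanism could make such correlations typical at any finite precision. We show that it cannot, for binary settings and outcomes, finite acyclic structures with finite-valued variables, and the uniform prior on all conditional probabilities. Consider the prior probability that the observed distribution is δ-far from the locally causal ones while the independences of a Bell experiment hold to precision ε. For every structure it is at most $O(\delta^{-16})\,\varepsilon^{c\delta^4}$, with absolute constants. If δ is fixed and the conditional probability tables have bounded size, it is at most $\varepsilon^{1-o(1)}$, however many hidden variables there are. The exponent one is optimal and the $o(1)$ is needed: for small fixed δ, structures of bits with at most two parents each attain $\varepsilon\exp(c\ln^{1/9}(1/\varepsilon))$.

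## I. Introduction

A coin with a randomly chosen bias is fair with probability zero. Yet the parity of a hundred such coins is very likely to be fair to more decimal places than anyone could check. A property can have measure zero in every model and still be typical, at experimental precision, in a large one.

This matters for Bell's theorem. Wood and Spekkens [1] proved that a classical causal model can reproduce nonsignalling Bell violations only by fine-tuning. Their theorem covers superluminal, superdeterministic and acyclic retrocausal explanations, and they note that fine-tuned parameters have measure zero under the uniform prior. But no-signalling is only ever checked to some precision ε, and a proponent of hidden causes may postulate as many variables as they wish. Could those variables wash out the signal, as the coins do, and leave the Bell violation intact? Valentini's equilibration proposal [2], discussed in Ref. [1], has this character.

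Let $\mathrm{Vol}_G(\delta,\varepsilon)$ be the probability, under the uniform prior on a finite causal structure $G$, that the four binary observed variables are δ-far from local causality and satisfy the Bell independences to precision ε. Write $L=\ln(1/\varepsilon)$. We prove three results.

1. For every $G$, $\mathrm{Vol}_G\le c_1\delta^{-16}\varepsilon^{c_2\delta^4}$, where $c_1,c_2>0$ are absolute (Theorem 7). The numbers of hidden variables, of their values and of their parents are unrestricted.
2. For fixed δ and a fixed bound on the size of each probability table, $\mathrm{Vol}_G\le\varepsilon^{1-o(1)}$, uniformly in the number of variables (Theorem 6).
3. For small fixed δ, there are structures with tables of at most eight entries and $\mathrm{Vol}_G\ge\varepsilon\exp(cL^{1/9})$ (Theorem 2).

The optimal exponent for bounded tables is therefore exactly one. For unrestricted tables we show that it is positive, but we do not determine it.

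The theorem of Ref. [1] has been extended to contextuality and to many parties [3, 4], and to other causal scenarios [5]. These extensions concern exact independences, as do the results on the typicality of faithfulness in Refs. [6, 7]. Volumes of nearly unfaithful parameters were studied in Refs. [8, 9], which found that they can become large as the graph grows. Indeed, without the Bell violation no bound like ours can hold, since the ends of a long random chain are nearly independent. Chaves *et al.* [10] quantified how strong a hidden influence must be, and Daley, Resch and Spekkens [11] compared particular structures by statistical model selection. We know of no earlier bound on the prior probability of fine-tuned Bell correlations that is uniform over structures.

Both upper bounds come from a dichotomy. If a forbidden causal connection is simple, it is unlikely to be invisible. If all forbidden connections are complicated, they are unlikely to carry a Bell violation. The second half is the harder one, because there may be arbitrarily many connections, and a variable that is remote from one wing may be close to the other.

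The decay of information through noisy networks is a classical subject [12, 13]. Our telescoping of relative entropy is in the spirit of Refs. [13, 14], and Lemma 8(c) is a reverse hypercontractive inequality in the sense of Ref. [15].

## II. Causal models with random parameters

A **causal structure** $G$ is a finite directed acyclic graph in which node $v$ takes values in $\{0,\dots,k_v-1\}$, with $k_v\ge2$. Four distinct binary nodes are observed: the settings $S,T$ and the outcomes $A,B$. They may sit anywhere in the graph. We fix a topological order, to which "earlier" and "later" refer.

A **row** ρ of $v$ is a joint value of its parents $\mathrm{Pa}(v)$. A node without parents has one row. The parameter $\theta_\rho$ is the distribution of $v$ given ρ. These distributions form the **table** of $v$, which has $k_v\prod_{w\in\mathrm{Pa}(v)}k_w$ entries.

Let $P=P_\theta\in\mathbb R^{16}$ be the distribution of $(S,T,A,B)$. Let Loc be the compact set of distributions of the form
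$$P(s)P(t)\sum_\lambda P(\lambda)P(a|s,\lambda)P(b|t,\lambda).$$
Norms on $\mathbb R^{16}$ are Euclidean. We use one assumption and two conditions.

> **PRIOR:** The $\theta_\rho$ are independent, and each is uniform on its simplex. We write Π for this law and $\mathbb E$ for its expectation.
>
> **NONLOC(δ):** The distance from $P$ to Loc is at least δ.
>
> **NEARIND(ε):** The covariances of the three *critical pairs* $\{S,T\}$, $\{S,B\}$ and $\{T,A\}$ have absolute value at most ε.

Then $\mathrm{Vol}_G(\delta,\varepsilon)$ is the Π-probability that both conditions hold.

NEARIND is a weak form of the usual requirements. Suppose that $|\mathrm{cov}(S,T)|\le\varepsilon$, and that changing one setting changes the outcome probabilities at the other wing by at most ε. Write $P(B=1|S,T)=q(T)+S\,e(T)$ with $|e|\le\varepsilon$, and similarly for $A$. This gives NEARIND(2ε).

We count each node as its own ancestor. The following is the core of the Wood–Spekkens theorem.

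**Lemma 1** [1]. *If no critical pair has a common ancestor, then $P\in\mathrm{Loc}$.*

**Proof.** Write each node as a function of its parents and an independent noise variable. Let $\xi_S$ and $\xi_T$ collect the noises of the ancestors of $S$ and of $T$, and let λ collect the rest. These three collections are independent. Now $S$ is a function of $\xi_S$, $A$ of $(\xi_S,\lambda)$, $T$ of $\xi_T$, and $B$ of $(\xi_T,\lambda)$. Conditioning on λ gives the required form. ∎

To **cut** a set $C$ of nodes is to replace all their rows by the uniform distribution $u$. This gives parameters $\theta^C$ and an observed distribution $P^C$. The cut model is a causal model on the graph with the arrows into $C$ deleted.

A **trek** between $X$ and $Y$ is a pair of directed paths from a node $z$ to $X$ and to $Y$ that share only $z$. The paths may have length zero. Any two paths from a common ancestor contain a trek, which starts at their latest common node.

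Finally, let $r$ be the probability that a node $z$ equals 1. For $0<s<1$,
$$\mathbb E\,[r(1-r)]^{-s}\le\frac{4k_z}{1-s}.\tag{1}$$
Indeed, $r$ is an average of the entries $\theta_\rho(1)$ of $z$, with weights independent of them. Each entry has density at most $k_z$. The function $[x(1-x)]^{-s}$ is convex on $(0,1)$, with integral at most $4/(1-s)$, so Jensen's inequality applies.

## III. Example of a causal explanation that needs little tuning

Let $P_{\rm CHSH}$ be the quantum distribution in which $S,T,A$ are independent uniform bits and, given their values, $A\oplus B=ST$ with probability $(2+\sqrt2)/4$. It violates the Clauser–Horne–Shimony–Holt inequality [16], so its distance $\delta_0$ from Loc is positive.

Ref. [1] hides a setting by adding a uniform hidden bit to it. We first compress both settings into one bit, so that a single equation enforces no-signalling. We then give that equation many chances to hold.

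**Theorem 2.** *For $0<\delta<\delta_0$ there is $c>0$ such that, for all sufficiently small ε, some structure $G$ with binary nodes and at most two parents per node satisfies*
$$\mathrm{Vol}_G(\delta,\varepsilon)\ge\varepsilon\exp(cL^{1/9}).$$

**Proof.** Let $n\ge2$. The parentless nodes are $S,T,\lambda_1,\dots,\lambda_n$. Put $Z_1=\lambda_1$. The other $2n$ nodes are as follows.

| Node | Parents | Ideal behaviour |
|---|---|---|
| $W_0$ | $S,T$ | equals $ST$ with probability $(2+\sqrt2)/4$ |
| $W_i$, $1\le i\le n$ | $W_{i-1},\lambda_i$ | equals $W_{i-1}\oplus\lambda_i$ |
| $Z_i$, $2\le i\le n$ | $Z_{i-1},\lambda_i$ | equals $Z_{i-1}\oplus\lambda_i$ |

Set $A=Z_n$ and $B=W_n$. For all parameters, $S$, $T$ and $A$ are independent.

Fix $0<\zeta\le1/10$ with $7\zeta\le\delta_0-\delta$, and put $\eta=\zeta/(2n)$. Require the probabilities in the $8n$ rows above to be within η of their ideal values, and those of $S$ and $T$ to be within ζ of $1/2$. This has probability at least $4\zeta^2\eta^{8n}$. Fix such rows.

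Let $p_i=P(\lambda_i=1)$. After averaging over $\lambda_i$, the step from $W_{i-1}$ to $W_i$ is a binary channel. Let $b_i$ be its probability of output 1 on input 1, minus that on input 0. Then $b_i$ is affine in $p_i$, lies in $[-1,1]$, and is within $2\eta$ of $1-2p_i$. Changing the settings changes $P(B=1|s,t)$ by at most $\prod_i|b_i|$.

The $b_i$ are independent. Each lies in $[-1/2,1/2]$ with probability at least $1/2$, and is then uniform on that interval. A product of $n$ independent uniform variables on $[0,1]$ is at most ε with probability $\varepsilon\sum_{j<n}L^j/j!$. So the requirements on the rows, together with $\max_i|b_i|\le1/2$ and $\prod_i|b_i|\le\varepsilon$, hold with probability at least
$$4\zeta^2\eta^{8n}2^{-n}\,\varepsilon\frac{L^{n-1}}{n^n}=\frac{4\zeta^2\varepsilon}{L}\left(\frac{\zeta^8L}{(2n)^9}\right)^n.$$
For $n=\lfloor\frac12(\zeta^8L/e)^{1/9}\rfloor$ this is at least $4\zeta^2\varepsilon e^n/L$.

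On this event NEARIND(ε) holds. Making the $8n$ rows ideal and the settings uniform moves $P$ by at most $3\zeta$ in total variation. After that change, $B=A\oplus W_0$, and $A$ is independent of $(S,T,W_0)$ with bias $\prod_i|1-2p_i|\le(3/4)^n$. Thus $\|P-P_{\rm CHSH}\|\le6\zeta+(3/4)^n\le7\zeta$ for small ε, which gives NONLOC(δ). ∎

Once the $8n$ rows have been fixed near their ideal values, $\prod_i|b_i|$ tends to zero in probability as $n$ grows. Hidden dynamics can therefore produce no-signalling by themselves. The upper bounds below hold because the dynamics are also drawn from the prior.

## IV. Applying relative entropy to cut models

We show that it is unlikely for many different cuts all to change the observed distribution.

Let $\mathcal E$ be an event with $\Pi(\mathcal E)=e^{-K}>0$, and let $\mu=\Pi(\cdot|\mathcal E)$. Given θ, draw four samples $y_\rho=(y_\rho^1,\dots,y_\rho^4)$ from each $\theta_\rho$, all independently. Let $\theta'_\rho$ be the empirical distribution of the first two, and $\theta''_\rho$ that of the last two. Given θ, these empirical distributions are all independent, with means $\theta_\rho$. The expectation $\mathbb E_\mu$ includes the samples.

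Order the rows consistently with the nodes. Let $\mathcal F_\rho$ be generated by the parameters of the rows before ρ and the samples of the rows after ρ. Let $g_\rho$ be the conditional density of $\theta_\rho$ given $\mathcal F_\rho$ under μ, relative to the uniform law. Put
$$h_\rho^2=\int(\sqrt{g_\rho}-1)^2,\qquad d_\rho=\int g_\rho\ln g_\rho .$$

**Lemma 3.** *We have $\sum_\rho\mathbb E_\mu h_\rho^2\le52K$. If every $k_v\le N$, then $\sum_\rho\mathbb E_\mu d_\rho\le\kappa K$, where $\kappa=1+208(N+3)^4$.*

**Proof.** The relative entropy of μ with respect to Π is $K$. Under both laws, replace $\theta_\rho$ by $y_\rho$ one row at a time, starting from the last. By the chain rule, the step at ρ lowers the relative entropy by $\mathbb E_\mu\Delta(g_\rho)$, where Δ is defined in the Appendix. These decrements sum to at most $K$. Apply Lemma 8(a). ∎

### A. Cuts chosen in advance

**Lemma 4.** *For every $\delta>0$ and $N$ there are $c>0$ and $D_0$ with the following property. Suppose that every $k_v\le N$, that $D\ge D_0$, and that each node belongs to at most four of the fixed sets $C_1,\dots,C_D$. Then*
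$$\Pi\big(\|P-P^{C_\ell}\|\ge\delta\text{ for all }\ell\big)\le e^{-cD\ln D}.$$

**Proof.** Let $\mathcal E$ be the event in question, assumed to have positive probability. We identify a set of nodes with its set of rows.

A choice ω of one value for each row is a deterministic model. For $o\in\{0,1\}^4$, let $F_o(\omega)$ indicate that this model gives the observed values $o$. Then $P(o)$ is the mean of $F_o$ under $\bigotimes_\rho\theta_\rho$.

Given $C$, average $F_o$ over the coordinates outside $C$ using θ′. The result is a function $f_o(\omega_C)\in[0,1]$, determined by the samples outside $C$. Let $m_o$ and $s_o^2$ be its mean and variance under $\bigotimes_{\rho\in C}\theta_\rho$, and let $\bar m_o$ be its mean under the uniform law. Given θ, the expectations of $m_o$ and $\bar m_o$ are $P(o)$ and $P^C(o)$. Hence, for each $C=C_\ell$,
$$\sum_o\mathbb E_\mu|m_o-\bar m_o|\ge\delta.\tag{2}$$

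*Choosing a cut.* Let $F_o=\sum_IF_{o,I}$ be the orthogonal decomposition over sets $I$ of coordinates [17], with respect to $\bigotimes_\rho\theta_\rho$. Averaging a mean-zero function over two independent samples halves its second moment. Therefore
$$\mathbb E_\mu[s_o^2\mid\theta]=\sum_{I\cap C\ne\emptyset}2^{-|I\setminus C|}\|F_{o,I}\|_2^2\le\sum_{I\ne\emptyset}\frac{|I\cap C|}{|I|}\|F_{o,I}\|_2^2 .$$
The sum over $o$ and ℓ is at most $4\sum_o\mathrm{Var}\,F_o\le4$.

Let $H_C$ be the conditional relative entropy of $\theta_C$ given the samples outside $C$, with respect to the prior. Expand it by the chain rule. By convexity, the term for ρ can only grow if we condition on all earlier parameters and on all samples other than $y_\rho$. The earlier samples are then redundant. Hence $H_C\le\sum_{\rho\in C}\mathbb E_\mu d_\rho$, and $\sum_\ell H_{C_\ell}\le4\kappa K$.

We can therefore fix $C=C_\ell$ with
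$$\sum_o\mathbb E_\mu s_o^2\le8/D,\qquad H_C\le8\kappa K/D.\tag{3}$$

*A small variance with a displaced mean is rare.* Put $\gamma=\delta/32$ and $t=4\gamma^{-2}D^{-1/2}$, and take $D$ large enough that $t<1$. Let $\mathcal B_o$ be the event that $s_o^2\le D^{-1/2}$ and $|m_o-\bar m_o|\ge\gamma$. Fix $f_o$ and draw $\theta_C$ from the prior.

Suppose that $\mathcal B_o$ holds with $m_o>\bar m_o$. By Markov's inequality, the set $\{f_o\le\bar m_o+\gamma/2\}$ has uniform measure at least $\gamma/2$. By Chebyshev's inequality, its measure under $\theta_C$ is at most $t$. The function equal to 1 on this set and to $t$ elsewhere thus has mean at most $2t$ under $\theta_C$. By Lemma 8(c), this has prior probability at most
$$(2t)^2\,t^{-2(1-\gamma/2)}=4t^\gamma.$$
The case $m_o<\bar m_o$ is symmetric. So $\mathcal B_o$ has prior probability at most $8t^\gamma\le D^{-\gamma/4}$ for large $D$.

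Data processing applied to the indicator of $\mathcal B_o$ now gives $\mu(\mathcal B_o)\le4(H_C+1)/(\gamma\ln D)$. Combining this with (2) and (3),
$$\delta\le16\gamma+\frac8{\sqrt D}+\frac{64(H_C+1)}{\gamma\ln D}.$$
For large $D$ it follows that $H_C\ge\delta\gamma\ln D/512$. The second part of (3) gives $K\ge cD\ln D$. ∎

### B. Cuts that depend on the parameters

A node with a large table usually transmits very little. The exception occurs when one of its rows is used often, and whether that happens depends on the earlier tables. We therefore let the cuts depend on those tables.

Call $C=C(\theta)$ **predictable** if membership of each node $v$ is determined by the tables of nodes earlier than $v$. Given predictable sets $C_\ell$, let $p_v^\ell$ be the largest probability of a value of $\mathrm{Pa}(v)$ under $\theta^{C_\ell}$. This too is determined by the earlier tables.

**Lemma 5.** *There is an absolute $c>0$ with the following property. Let $C_1,\dots,C_M$ be predictable, with $\sum_{\ell:\,v\in C_\ell}p_v^\ell\le8$ for every $v$ and θ. Then, for every fixed distribution $P^*$ and every $\delta>0$,*
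$$\Pi\big(\|P-P^*\|\le\delta/2,\ \ \|P^{C_\ell}-P^*\|\ge\delta\text{ for all }\ell\big)\le e^{-c\delta^4M}.$$

**Proof.** Let $\mathcal E$ be this event, assumed to have positive probability. Fix $C=C_\ell$, and put
$$\beta=\beta_\ell=\mathbb E_\mu\sum_{v\in C}p_v^\ell\sum_{\rho\text{ of }v}h_\rho^2 .$$
We claim that
$$\mathbb E_\mu\|P^C-P^*\|^2-\mathbb E_\mu\|P-P^*\|^2\le1400\sqrt\beta.\tag{4}$$
The left side is at least $3\delta^2/4$, while $\sum_\ell\beta_\ell\le416K$ by Lemma 3. So (4) implies the lemma.

Number the nodes $1,\dots,n$. For values $x$ of an initial segment of nodes, let $q(x)$ be their probability under $\theta^C$. Let $V_o(x)$ be the probability of the observed values $o$ when the segment is set to $x$ and the remaining nodes are sampled using θ′, without cuts.

When $x$ lists the nodes before $v$, write $\rho(x)$ for the row of $v$ that it selects. Write $\sigma_o^2(x)$ for the variance of $V_o(x,j)$ over a uniform value $j$ of $v$. The quantities $\mathbf 1_{v\in C}$, $q(x)$ and $V_o(x,\cdot)$ are $\mathcal F_\rho$-measurable for every row ρ of $v$.

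*The total variance is bounded.* Let $\Phi_v=\mathbb E_\mu\sum q\,V_o^2\in[0,1]$, where the sum is over the values of the first $v$ nodes. Note that $V_o(x)=\langle\theta'_{\rho(x)},V_o(x,\cdot)\rangle$.

On the event $v\notin C$, the contribution to $\Phi_v-\Phi_{v-1}$ is nonnegative. Indeed, in $\Phi_v$ we may replace $\theta_{\rho(x)}$ by $\theta'_{\rho(x)}$ without changing the expectation, and then use Jensen's inequality. On the event $v\in C$, condition on $\mathcal F_{\rho(x)}$ and use the second inequality of Lemma 8(b). This gives
$$\Phi_v-\Phi_{v-1}\ge\mathbb E_\mu\,\mathbf 1_{v\in C}\sum_xq(x)\Big(\tfrac16\sigma_o^2(x)-57h_{\rho(x)}^2\Big).$$
Summing over $v$,
$$\mathbb E_\mu\sum_{v\in C}\sum_xq(x)\sigma_o^2(x)\le6+342\beta.\tag{5}$$

*Cutting one node at a time.* Let $P^*+R_v$ be the observed distribution obtained by using $\theta^C$ on the first $v$ nodes and θ on the rest. By convexity,
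$$\|R_v\|^2-\|R_{v-1}\|^2\le2\langle R_v,R_v-R_{v-1}\rangle .$$
Define $R''_v$ like $R_v$, but with θ″ on the nodes after $v$. Observed probabilities are affine in each table, and θ′ and θ″ are conditionally independent with mean θ. Hence
$$\mathbb E_\mu\langle R_v,R_{v-1}-R_v\rangle=\sum_o\mathbb E_\mu\,\mathbf 1_{v\in C}\,R''_v(o)\sum_xq(x)\langle\theta'_{\rho(x)}-u,V_o(x,\cdot)\rangle .$$
Here $R''_v(o)$ is $\mathcal F_{\rho(x)}$-measurable and has absolute value at most 1.

Apply the first inequality of Lemma 8(b), sum over $v$ and $o$, and use Cauchy–Schwarz with (5). The left side of (4) is then at most
$$32\big(2\sqrt{\beta(6+342\beta)}+\beta\big).$$
This proves (4) for $\beta\le1$. For $\beta>1$, (4) is trivial. ∎

## V. Proof that fine-tuning is improbable in every causal structure

### A. Bounded tables

**Theorem 6.** *For every $\delta>0$ and $N$ there are $c$ and $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$ and every $G$ whose tables have at most $N$ entries,*
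$$\mathrm{Vol}_G(\delta,\varepsilon)\le\varepsilon\,\exp\Big(c\,\frac{L\ln\ln L}{\ln L}\Big).$$

**Proof.** Choose $D=O(L/\ln L)$ large enough that the bound in Lemma 4 is at most ε. The distance from one node to another is the length of a shortest directed path.

*Case 1: no critical pair has a common ancestor within distance $D$ of both members.* For $1\le\ell\le D$, let $C_\ell$ contain the nodes whose distance to some observed node is exactly ℓ. Each node lies in at most four of these sets.

After cutting $C_\ell$, every remaining ancestor of an observed node is within distance ℓ of it. By Lemma 1, $P^{C_\ell}\in\mathrm{Loc}$. Lemma 4 then shows that NONLOC(δ) has probability at most ε.

*Case 2: otherwise, some critical pair $X,Y$ has a trek with at most $2D$ arrows.* Write $\Gamma(v,w)=\mathrm{cov}(\mathbf 1_{v=1},\mathbf 1_{w=1})$. Let $v\ne w$ be the ends of a trek, with $v$ the later one, and let $v'$ precede $v$ on the trek. Then
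$$\Gamma(v,w)=\sum_{\rho\text{ of }v}\theta_\rho(1)\,\gamma_\rho,\qquad\gamma_\rho=\mathrm{cov}(\mathbf 1_{\mathrm{Pa}(v)=\rho},\mathbf 1_{w=1}).$$
The $\gamma_\rho$ depend only on earlier tables. Their sum over the rows with $v'=1$ is $\Gamma(v',w)$, so some $|\gamma_\rho|\ge|\Gamma(v',w)|/N$.

The density of $\theta_\rho(1)$ is at most $N$. So, given earlier tables with $\Gamma(v',w)\ne0$, the ratio $|\Gamma(v,w)/\Gamma(v',w)|$ is at most $t$ with probability at most $2N^2t$. Its conditional moment of order $-s$ is therefore at most $2N^2/(1-s)$ for $0<s<1$.

Shorten the trek in this way until both ends equal its top $z$, and apply (1) to $\Gamma(z,z)$. By induction the covariances involved are almost surely nonzero. Markov's inequality gives
$$\Pi\big(|\mathrm{cov}(X,Y)|\le\varepsilon\big)\le\varepsilon^s\Big(\frac{2N^2}{1-s}\Big)^{2D+1}.\tag{6}$$
Take $s=1-1/\ln L$. ∎

For a fixed structure, Lemma 1 and (6) with $s=1-1/L$ bound $\mathrm{Vol}_G$ by ε times a polynomial in $L$. The growing structures of Theorem 2 thus do better than every fixed one.

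### B. Arbitrary tables allowed

**Theorem 7.** *There are absolute constants $c_1,c_2>0$ such that, for every causal structure $G$ and all $\delta,\varepsilon\in(0,1)$,*
$$\mathrm{Vol}_G(\delta,\varepsilon)\le c_1\,\delta^{-16}\,\varepsilon^{c_2\delta^4}.$$

**Proof.** Put $M=\lfloor\log_2(1/\varepsilon)/1728\rfloor$. By enlarging $c_1$ we may assume $M\ge1$.

The **size** of a directed path $v_0\to\dots\to v_D$ is $\prod_{w\in U}k_w$, where $U=\bigcup_{i\ge1}\mathrm{Pa}(v_i)$. A parent shared by several nodes is counted once. For an observed node $X$, let $\mathrm{Nb}(X)$ be the set of nodes with a path to $X$ of size at most $2^{9M}$. It contains $X$.

*Case 1: $\mathrm{Nb}(X)\cap\mathrm{Nb}(Y)=\emptyset$ for each critical pair.*

We construct predictable sets $C_1,C_2,\dots$, and a level $a_X(v)$ for every observed $X$ and every node $v$. Treat the nodes in order. On reaching $v$, all the numbers $p_v^\ell$ are already defined.

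- If $v\notin\mathrm{Nb}(X)$, set $a_X(v)=0$.
- Otherwise let $a$ be the least value of $a_X$ on $\mathrm{Pa}(v)$, with $\min\emptyset=\infty$. If $a=\infty$, set $a_X(v)=\infty$.
- If $v\in\mathrm{Nb}(X)$ and $a<\infty$, let $a_X(v)$ be the least integer $\ell>a$ with $p_v^\ell\ge2^{a-\ell}$. Put $v$ in $C_{a+1},\dots,C_{a_X(v)}$.

The integer ℓ exists because $v$ has finitely many rows. Each $X$ contributes at most $1+\sum_{j\ge1}2^{-j}=2$ to $\sum_{\ell:\,v\in C_\ell}p_v^\ell$. So the hypothesis of Lemma 5 holds.

Call θ *good* if $a_X(X)\ge M$ for all four observed nodes. Let θ be good and $\ell\le M$, and consider a path to $X$ from outside $\mathrm{Nb}(X)$. Its last node outside $\mathrm{Nb}(X)$ has level 0. The first subsequent node of level at least ℓ belongs to $C_\ell$. Cutting $C_\ell$ therefore confines the ancestors of each $X$ to $\mathrm{Nb}(X)$, and Lemma 1 gives $P^{C_\ell}\in\mathrm{Loc}$.

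Cover the distributions satisfying NONLOC(δ) by at most $(5/\delta)^{16}$ balls of radius $\delta/2$ whose centres also satisfy it. Applying Lemma 5 to each centre gives
$$\Pi\big(\text{good and NONLOC}(\delta)\big)\le(5/\delta)^{16}e^{-c\delta^4M}.\tag{7}$$

It remains to bound the probability that $a_X(X)<M$. In that event, follow parents of least level back from $X$. This gives a path $v_0\to\dots\to v_D=X$ with $v_0\notin\mathrm{Nb}(X)$, so its size exceeds $2^{9M}$. Its levels satisfy $0=\ell_0<\ell_1<\dots<\ell_D<M$ and
$$\prod_{i=1}^Dp_{v_i}^{\ell_i}\ge\prod_{i=1}^D2^{\ell_{i-1}-\ell_i}\ge2^{-M}.\tag{8}$$

Now fix such a path and such a sequence of integers. Given θ, run each model $\theta^{C_{\ell_i}}$ seven times, with all $7D$ runs independent. The seventh power of the left side of (8) is at most the probability that, for every $i$, the $i$th group of runs agrees on $\mathrm{Pa}(v_i)$.

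Assign each $w\in U$ to one group $i$ with $w\in\mathrm{Pa}(v_i)$. Reveal the tables and the values in all runs, node by node. On reaching $w$, its table still has the prior law, and we know whether it is cut for that group and which rows are used. By Hölder's inequality, the group agrees at an uncut $w$ with conditional probability at most
$$k_w\,\mathbb E\,\theta_\rho(1)^7=k_w\Big/\binom{k_w+6}{7}\le\frac1{2k_w}.$$
If $w$ is cut, the probability is $k_w^{-6}$, which is smaller. By Markov's inequality, (8) has probability at most $2^{7M}2^{-|U|}2^{-9M}$.

Next, the sum of $2^{-|U|}$ over all directed paths $(v_1,\dots,v_D)$ ending at $X$ is at most 1. To see this, mark each node independently with probability $1/2$. With probability $2^{-|U|}$, the marked nodes of $U$ are exactly $v_1,\dots,v_{D-1}$. On that event the path is recovered by starting at $X$ and moving to the latest marked parent until there is none. Different paths therefore give disjoint events.

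There are at most $2^M$ sequences of levels and four choices of $X$. So θ fails to be good with probability at most $4\cdot2^{-M}$. Together with (7), this settles Case 1.

*Case 2: $\mathrm{Nb}(X)$ meets $\mathrm{Nb}(Y)$ for some critical pair.*

There is then a trek from some $z$ whose two paths have size at most $2^{9M}$. Let τ be its set of nodes other than $z$. Let $Q$ be the number of joint values of τ and its parents. Then $2^{|\tau|}\le Q$ and $4\le Q\le4\cdot2^{18M}$.

Define ideal tables on τ in which each node equals 1 if its predecessor on the trek equals 1, and equals 0 otherwise. For a set $J$ of rows of τ, let $\Gamma_J(\theta)$ be the value of $\mathrm{cov}(X,Y)$ after the rows in $J$ are made ideal. When $J$ contains all the rows of τ, this value is $r(1-r)$, where $r=P(z=1)$. The number $r$ does not depend on the tables of τ.

Expand the covariance as a sum over pairs of joint values of τ and its parents. Each term involves at most two rows of each node of τ. Let $\mathcal J$ consist of all subsets of the row sets of these terms, so that $|\mathcal J|\le4^{|\tau|}Q^2\le Q^4$. The Möbius transform of $J\mapsto\Gamma_J$ vanishes outside $\mathcal J$. Hence
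$$r(1-r)=\sum_{I\in\mathcal J}\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\Gamma_J(\theta).$$
For every θ, therefore, some $J\in\mathcal J$ satisfies
$$|\Gamma_J(\theta)|\ge r(1-r)\,Q^{-6}.\tag{9}$$
Neither side of (9) depends on the rows in $J$.

We use the inequality of Brudnyi and Ganzburg [18]. For a real polynomial $f$ of degree at most $d$, a convex body $\Omega\subset\mathbb R^m$ and a subset $E\subseteq\Omega$ of positive volume,
$$\sup_\Omega|f|\le\big(4m\,|\Omega|/|E|\big)^d\sup_E|f|.$$
For $d=2$ and $f\ne0$, the set where $|f|\le t\sup_\Omega|f|$ thus has relative volume at most $4m\sqrt t$. Integrating, the mean of $|f|^{-1/4}$ on Ω is at most $(1+4m)|f(x)|^{-1/4}$ for every $x\in\Omega$.

Apply this to the rows in $J$, one node at a time, with $x$ the ideal rows. The covariance has degree at most two in each table, and $1+4m\le8k_v\le k_v^4$. Given all rows outside $J$, the mean of $|\mathrm{cov}(X,Y)|^{-1/4}$ is therefore at most $Q^4|\Gamma_J|^{-1/4}$.

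Sum over the events (9), and use Markov's inequality and (1):
$$\Pi\big(|\mathrm{cov}(X,Y)|\le\varepsilon\big)\le\varepsilon^{1/4}Q^{4+4+3/2}\,\mathbb E[r(1-r)]^{-1/4}\le Q^{12}\varepsilon^{1/4}\le4^{12}\varepsilon^{1/8}.$$
This settles Case 2. ∎

## VI. Conclusions

Under the uniform prior, the fine-tuning argument survives at finite precision, even if the causal structure is chosen after the precision is known. Since Theorem 7 is uniform in $G$, it also holds after averaging over any prior on structures.

There is also a limit to the argument. Although a Bell experiment has several no-signalling equations, a suitable structure pays for only one of them, and additional hidden variables recover a further factor $\exp(cL^{1/9})$. For bounded tables, no structure recovers a fixed power of $1/\varepsilon$.

The bounds concern the joint occurrence of nonlocality and near-independence, and they require every table to be random. Section III shows that they fail if exact parity gates are exempted from the prior. Two questions remain open: whether the exponent one holds for unrestricted tables, and where the true correction for bounded tables lies between those of Theorems 2 and 6.

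## Appendix: Inequalities for uniformly distributed rows

Let θ be a uniformly random distribution on $k\ge2$ values. Let $y$ be four conditionally independent samples from θ, and let θ′ be the empirical distribution of the first two. For a probability density $g(\theta)$ of finite relative entropy, put
$$\bar g=\mathbb E[g\mid y],\qquad h^2=\mathbb E(\sqrt g-1)^2,\qquad d=\mathbb E\,g\ln g,\qquad\Delta(g)=d-\mathbb E\,\bar g\ln\bar g .$$

**Lemma 8.**

(a) *$h^2\le52\,\Delta(g)$ and $d\le(1+208(k+3)^4)\,\Delta(g)$.*

(b) *Let $V$ map the $k$ values into $[0,1]$, with variance $\sigma^2$ under $u$. Then*
$$|\mathbb E\,g\langle\theta'-u,V\rangle|\le2h\sigma+h^2,\qquad\langle u,V^2\rangle-\mathbb E\,g\langle\theta',V\rangle^2\ge\tfrac16\sigma^2-57h^2 .$$

(c) *Take any finite number of independent uniformly random rows. Let $f>0$ be a function of one value per row, and let $f(\theta)$ be its mean under their product. Then $\mathbb E f(\theta)^{-2}\le e^{-2a}$, where $a$ is the uniform mean of $\ln f$.*

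**Proof.** Samples from θ follow Pólya's urn. Draw $j+1$ copies each earlier draw with probability $1/(k+j)$, and is otherwise fresh and uniform.

(a) Relative entropy dominates squared Hellinger distance, so
$$\Delta(g)=\mathbb E\,g\ln(g/\bar g)\ge\mathbb E(\sqrt g-\sqrt{\bar g})^2\ge\mathbb E\,\mathrm{Var}(\sqrt g\mid y).$$
Let $\tilde y$ be four further draws. The probability that none of them copies a draw of $y$ is
$$\prod_{i=0}^3\frac{k+i}{k+4+i}\ge\frac1{26},$$
whatever $y$ is. On this event $\tilde y$ is an independent copy of $y$. The Markov operator from $y$ to $\tilde y$ thus has norm at most $25/26$ on mean-zero functions.

That operator is $\mathbb E[\,\cdot\mid y]$, acting on functions of θ, composed with its adjoint. It follows that $\mathbb E\,\mathrm{Var}(\sqrt g\mid y)\ge\mathrm{Var}(\sqrt g)/26$. Finally,
$$\mathrm{Var}(\sqrt g)=1-(\mathbb E\sqrt g)^2\ge1-\mathbb E\sqrt g=h^2/2.$$

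For the second inequality, each value of $y$ has probability at least $(k+3)^{-4}$, so $\bar g\le(k+3)^4$. Hence
$$\mathbb E\,\bar g\ln\bar g\le\mathbb E(\bar g-1)^2\le4(k+3)^4\,\mathbb E(\sqrt{\bar g}-1)^2\le4(k+3)^4h^2 .$$

(b) Put $m=\langle u,V\rangle$ and $X=\langle\theta',V\rangle-m$. Then $|X|\le1$ and $\mathbb EX=0$, and the urn gives
$$\mathbb EX^2=\tfrac12\Big(1+\frac1{k+1}\Big)\sigma^2\le\tfrac23\sigma^2.$$
Since $\|\sqrt g\,X\|_2\le\|X\|_2+h$,
$$|\mathbb E\,gX|=|\mathbb E(\sqrt g-1)(\sqrt g+1)X|\le2h\sigma+h^2,\qquad\mathbb E\,gX^2\le\tfrac23\sigma^2+2h\sigma+h^2 .$$
Therefore $\mathbb E\,g(m+X)^2\le m^2+\frac23\sigma^2+6h\sigma+3h^2$. Now use $6h\sigma\le\sigma^2/6+54h^2$ and $\langle u,V^2\rangle=m^2+\sigma^2$.

(c) For one row, integrate $e^{-\langle x,f\rangle}$ over the positive orthant, first directly and then with $x=t\theta$. This gives Feynman's identity
$$\mathbb E\langle\theta,f\rangle^{-k}=\prod_jf(j)^{-1}.$$
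Since $k\ge2$, it follows that $\mathbb E\langle\theta,f\rangle^{-2}\le\prod_jf(j)^{-2/k}$.

For several rows, apply this to the first row with the others fixed. Then use Hölder's inequality over the $k$ factors, and induction on the number of rows. ∎
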